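# Tight Convergence Rates for the Sinkhorn Step via Independent Rotations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sinkhorn Step of Le, Chalvatzaki, Biess and Peters is a gradient-free rule that moves $n$ points in $\mathbb R^d$ by solving one optimal transport problem over the $m$ vertices of a regular polytope. Its convergence theorem assumes $n=m$ and vanishing regularization. It claims $O(d^2/\epsilon^2)$, $O(d/\epsilon^2)$ and $O(1/\epsilon^2)$ iterations for the simplex, orthoplex and cube. We show that this theorem fails as stated, because shared search directions conserve the centroid of the batch. We then prove a stronger theorem for independently and uniformly rotated polytopes. It holds for every point of the batch, every $n\ge2$ and every regularization strength. For $n=m$, the simplex and orthoplex rates improve to $O(d/(\epsilon^2\log d))$ and the cube rate is recovered. For $n\approx\sqrt d$, the first two improve further to $O(\sqrt{d/\log d}/\epsilon^2)$. For the unregularized step, we prove matching lower bounds on the averaged gradient norm for every batch size and all three polytopes. Finally, probing at a radius smaller than the stepsize gives $O(1/\epsilon^2)$ iterations for all three.

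## 1 Introduction

Many planning and learning problems offer cheap parallel function evaluations but no usable derivatives. Le et al. [1] designed the Sinkhorn Step for this setting and built a motion planner on it. Each point of a batch evaluates the objective at the vertices of a surrounding polytope. An entropic optimal transport (OT) plan between points and vertices then determines all the updates.

The main theorem of [1] asserts that, on a smooth non-convex objective, every point comes to have a gradient of norm at most $\epsilon$. The difficulty is the column constraint of OT. Each vertex must receive the same total mass, so the points compete for directions, and a point may be sent uphill. The analysis in [1] does not account for this competition. The later stationarity bound of Le [2] concerns a softmax rule in which the constraint is dropped. To our knowledge, no valid rate was available for the balanced rule. Appendix B discusses further related work.

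We analyze the balanced rule with an independent random rotation for each point, a device that [1] proposes as a practical consideration. The key step is a leave-one-out argument. It bounds the loss that competition causes to one point by the *average* gradient norm in the batch, however unequal the gradients are. The column constraint also turns out to help. When $n<m$, it forces each point to average many directions, which shortens the step much more than it reduces the descent.

Our **contribution** is threefold. *(i)* We give a counterexample to the main theorem of [1] (Proposition 1). *(ii)* We prove a per-point convergence theorem for all batch sizes and regularization strengths, with faster rates than those claimed for the simplex and orthoplex (Theorem 1). *(iii)* We show that the dependence on dimension, batch size and accuracy is optimal for the unregularized step (Theorem 2).

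## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The letters $c,C$ denote positive universal constants that may change between occurrences. A bar denotes an average over the batch. Let $\nu=\mathbf 1_m/m$. For a probability vector $p$, put
$$D(p)=\mathrm{KL}(p\|\nu),\qquad \chi^2(p)=m\|p\|^2-1 .$$
Recall that $D(p)\le\chi^2(p)$.

**Entropic-regularized optimal transport.** A *plan* is a family $p=(p_1,\dots,p_n)$ of probability vectors in $\mathbb R^m$ with $\sum_ip_i=n\nu$. Thus $(p_{ij}/n)$ is a coupling with uniform marginals. For a cost matrix $\mathbf C$ and $\lambda\ge0$, entropic OT [3] is equivalent to
$$\min_{p\text{ plan}}\ \sum_{i=1}^n\big[\langle \mathbf C_i,p_i\rangle+\lambda D(p_i)\big].\tag{1}$$
For $\lambda=0$ we take the limit of the solutions as $\lambda\downarrow0$, which is an optimal plan [4, Prop. 4.1]. With $N=\min\{n,m\}$, every plan satisfies
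$$p_{ij}\le N/m,\qquad D(p_i)\le\log N.\tag{2}$$

**Regular polytopes.** Let $d\ge2$. Let $v_1,\dots,v_m$ be the unit vertices of the regular simplex ($m=d+1$), the orthoplex ($m=2d$), or the cube $\{\pm1/\sqrt d\}^d$ ($m=2^d$). In each case,
$$\sum_jv_j=0,\qquad \frac1m\sum_jv_jv_j^\top=\frac1dI,\tag{3}$$
and the symmetry group acts transitively on the vertices.

**Concentration.** We call $Y$ *$\sigma$-subgaussian* if $\mathbb Ee^{tY}\le e^{t^2\sigma^2}$ for all real $t$. Such a variable is centered. By Hölder's inequality, the parameters add under sums, even dependent ones. We use three standard facts.

- **(F1)** If $u$ is uniform on $S^{d-1}$ and $F$ is $\Lambda$-Lipschitz, then $\mathbb Ee^{t(F(u)-\mathbb EF)}\le e^{t^2\Lambda^2/(2(d-1))}$ [5, 6]. Hence $F(u)-\mathbb EF$ is $(\Lambda/\sqrt d)$-subgaussian.
- **(F2)** If the points of a finite set $S$ are at mutual distance at least $1$ and $g$ is standard Gaussian, then $\mathbb E\max_{v\in S}\langle g,v\rangle\ge c\sqrt{\log|S|}$ (Sudakov's minoration [7, §7.4]).
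- **(F3)** If $|Y'|\le|Y|$ and $Y$ is $\sigma$-subgaussian, then $Y'-\mathbb EY'$ is $C\sigma$-subgaussian [7, §§2.5–2.6].

## 3 Sinkhorn Step with Independent Rotations

### 3.1 Problem formulation

We minimize $\sum_{i=1}^nf(x_i)$ from fixed initial points $x_1^0,\dots,x_n^0$. The hypothesis on $f$ is that of [1].

**Assumption 1.** The gradient of $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz, and $f_*=\inf f>-\infty$.

We measure the progress of point $i$ by its averaged gradient norm and by its hitting time:
$$\mathcal A_i(K)=\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x_i^k)\|,\qquad T_i(\epsilon)=\inf\{k\ge0:\|\nabla f(x_i^k)\|\le\epsilon\}.$$

### 3.2 Sinkhorn Step formulation

**Definition 1 (Sinkhorn Step [1]).** Fix a stepsize $\alpha>0$, a probe radius $\beta>0$ and $\lambda\ge0$. Given points $x_i$ and rotations $R_i$, let $p$ solve (1) with $\mathbf C_{ij}=f(x_i+\beta R_iv_j)$. The update is
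$$x_i^+=x_i+\alpha R_ib_i,\qquad b_i=\sum_jp_{ij}v_j .$$

Theorem 1 of [1] concerns $R_i=I$, $\beta=\alpha$, $n=m$ and $\lambda=0$. It claims a finite bound on every $T_i(\epsilon)$ for all sufficiently small $\alpha$. The next proposition rules this out.

**Proposition 1.** *If all $R_i=I$, the centroid $\bar x^k$ is constant in $k$. If in addition $\lambda=0$ and $f(x)=\frac L2\|x\|^2$, then for all $i$ and $k$,*
$$\|\nabla f(x_i^k)\|\ge L\Big(\|\bar x^0\|-\max\Big\{\big(\textstyle\sum_l\|x_l^0-\bar x^0\|^2\big)^{1/2},\ nd\alpha\Big\}\Big).$$

So, for an open set of initializations, no point ever becomes $\epsilon$-stationary. The proof in [1] lets every point take its own best vertex, which the column constraint generally forbids. We therefore replace the conditions $n=m$ and $\lambda\to0$ by the following.

**Assumption 2.** We have $n\ge2$. The rotations are Haar distributed on $SO(d)$, independently across points and iterations.

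The condition $n\ge2$ is necessary, since a single point has $p_1=\nu$ and never moves. Two quantities govern the rates:
$$\mu=\sqrt{\frac{\log N}{d}},\qquad \kappa=\begin{cases}N/\log N&\text{for the simplex and orthoplex,}\\ 1&\text{for the cube.}\end{cases}$$
We also put
$$\zeta=L(\beta+\alpha\kappa\mu),\qquad \Delta_i=f(x_i^0)-f_*+\frac1n\sum_{l}\big(f(x_l^0)-f_*\big).$$

**Theorem 1 (Main result).** *Under Assumptions 1 and 2, the following hold for all $\alpha,\beta>0$ and $\lambda\ge0$.*

*(a) For every $i$ and $K\ge1$,*
$$\mathcal A_i(K)\le C\left(\frac{\Delta_i}{\alpha\mu K}+\sqrt{\frac{\lambda d\,\Delta_i}{\alpha\beta K}}+\zeta\right).$$

*(b) If $\zeta\le c\epsilon$, then for every $i$,*
$$\mathbb E\,T_i(\epsilon)\le C\Delta_i\left(\frac1{\alpha\mu\epsilon}+\frac{\lambda d}{\alpha\beta\epsilon^2}\right).$$

*(c) If $\zeta\le c\epsilon$, $\lambda\le\beta\epsilon/(2d\mu)$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*
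$$T_i(\epsilon)\le C\left(\frac{\Delta_i}{\alpha\mu\epsilon}+\log^2\frac n\delta\right)\quad\text{for all }i.$$

The floor $\zeta$ does not involve $\lambda$, so any accuracy is reachable at any fixed regularization.

Suppose that all initial gaps $f(x_i^0)-f_*$ are at most $\Delta$. Choose
$$\beta=\alpha=\frac{c\epsilon}{L(1+\kappa\mu)},\qquad \lambda\le\frac{\beta\epsilon}{2d\mu}.$$
Then $\mathbb ET_i(\epsilon)\le k(\epsilon)$, and $\mathcal A_i(K)\le\epsilon$ for all $K\ge k(\epsilon)$, where
$$k(\epsilon)=C\Big(\kappa+\frac1\mu\Big)\frac{L\Delta}{\epsilon^2}.\tag{4}$$
For $\lambda=0$, no choice of constant radii in the range $\beta\ge\alpha$ used by [1] does better.

**Theorem 2 (Tightness).** *Let Assumption 2 hold, with $\lambda=0$, $\beta\ge\alpha>0$ and $0<\epsilon^2\le L\Delta/32$. Suppose that $\mathcal A_i(K)\le\epsilon$ for all $i$ and all $K\ge K_0$, whenever $f$ satisfies Assumption 1 and all initial gaps are at most $\Delta$. Then*
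$$\zeta\le C\epsilon\qquad\text{and}\qquad K_0\ge c\Big(\kappa+\frac1\mu\Big)\frac{L\Delta}{\epsilon^2}.$$

All proofs are in Appendix A.

## 4 Practical Considerations

Table 1 lists the resulting iteration counts.

*Table 1: Iterations in units of $L\Delta/\epsilon^2$, up to universal constants, for $\lambda\le\beta\epsilon/(2d\mu)$. The three middle rows are tight in the sense of Theorem 2.*

| Setting | Simplex | Orthoplex | Cube |
|---|---|---|---|
| Claimed in [1] ($\beta=\alpha$, $n=m$, $\lambda\to0$) | $d^2$ | $d$ | $1$ |
| $\beta=\alpha$, any $n\ge2$ | $\frac N{\log N}+\sqrt{\frac d{\log N}}$ | $\frac N{\log N}+\sqrt{\frac d{\log N}}$ | $\sqrt{\frac d{\log N}}$ |
| $\beta=\alpha$, $n\ge m$ | $d/\log d$ | $d/\log d$ | $1$ |
| $\beta=\alpha$, $n=\lceil\sqrt d\rceil$ | $\sqrt{d/\log d}$ | $\sqrt{d/\log d}$ | $\sqrt{d/\log d}$ |
| $\beta\asymp\alpha/\sqrt d$, $n\in\{2,3\}$ | $1$ | $1$ | $1$ |

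**Batch size.** For the simplex and orthoplex, $n\approx\sqrt d$ minimizes (4) up to a constant. A larger batch attains this rate if it is split into groups of about that size, with one OT problem per group.

**Probe radius.** The choice $\beta=c\epsilon/L$ and $\alpha=c\epsilon/(L\kappa\mu)$ in Theorem 1 gives $O(\kappa L\Delta/\epsilon^2)$ iterations. This is dimension-free for groups of two or three points, which yields the last row. With the simplex, it costs $O(dL\Delta/\epsilon^2)$ evaluations per point.

**Limitations.** Our results improve the theory of the Sinkhorn Step. The evaluation count above matches that of standard randomized zero-order methods [8, 9] and does not beat it. We assume exact OT solutions and Haar rotations, whereas the planner in [1] samples block-diagonal rotations. Theorem 2 concerns $\mathcal A_i$ with constant radii and $\lambda=0$. We do not claim a matching lower bound for hitting times.

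## 5 Conclusions

With shared directions, the Sinkhorn Step cannot move the centroid of its batch. With independent rotations, every point reaches an approximately stationary position, for any $n\ge2$ and any regularization. For the unregularized step with $\beta\ge\alpha$, the complexity in the averaged gradient norm is $\Theta((\kappa+1/\mu)L\Delta/\epsilon^2)$. Structured rotations and truncated Sinkhorn iterations remain to be analyzed.

## A Theoretical Analysis & Proofs

### A.1 Shared directions

*Proof of Proposition 1.* The column constraint and (3) give $\sum_ib_i=\frac nm\sum_jv_j=0$, so the centroid is fixed.

Let $Y$ be the matrix with rows $y_i=x_i-\bar x$. For the quadratic objective with $\lambda=0$, the plan minimizes $\sum_i\langle x_i,b_i\rangle=\sum_i\langle y_i,b_i\rangle$. If $Y\ne0$, then
$$p'_{ij}=\frac1m\Big(1-\frac{\langle y_i,v_j\rangle}{\|Y\|}\Big)$$
is a plan, and by (3) it has value $-\|Y\|/d$. Therefore
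$$\|Y^+\|^2\le\|Y\|^2-2\alpha\|Y\|/d+n\alpha^2 .$$
If $\|Y\|\ge nd\alpha/2$, this gives $\|Y^+\|\le\|Y\|$. Otherwise $\|Y^+\|\le\|Y\|+\alpha\sqrt n\le nd\alpha$. Hence $\|Y^k\|\le\max\{\|Y^0\|,nd\alpha\}$ for all $k$. The claim follows from $\|x_i^k\|\ge\|\bar x^0\|-\|Y^k\|$. ∎

### A.2 Polytopes and entropy

From now on, $\ell=\sqrt{\log N}$. For $z$ uniform on $S^{d-1}$, we write $\xi_j=\sqrt d\langle z,v_j\rangle$. Each $\xi_j$ is $1$-subgaussian by (F1). We first bound the step length by the entropy of the row.

**Lemma 1.** *If $p$ is a probability vector with all $p_j\le N/m$, then $b=\sum_jp_jv_j$ satisfies*
$$\|b\|^2\le4\kappa D(p)/d\le4\kappa\mu^2.$$

*Proof.* Put $y_j=mp_j\in[0,N]$. By (3), $b=\frac1m\sum_j(y_j-1)v_j$. Testing against a unit vector and using Cauchy–Schwarz with (3) gives $\|b\|^2\le\chi^2(p)/d$. For $0\le y\le N$, Taylor's formula gives
$$\frac{y\log y-y+1}{(y-1)^2}=\int_0^1\frac{(1-s)\,ds}{1+s(y-1)}\ge\frac12\int_0^{1/2}\frac{ds}{1+s(N-1)}=\frac{\log\frac{N+1}2}{2(N-1)}\ge\frac{\log N}{4N}.$$
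Thus $\chi^2(p)\le4ND(p)/\log N$, which settles the simplex and orthoplex.

For the cube, $\nu$ is a product measure. So $D(p)$ is at least the sum of the divergences of the $d$ coordinate marginals. By Pinsker's inequality, the $k$-th of these is at least $db_k^2/2$. Hence $\|b\|^2\le2D(p)/d$. ∎

The next lemma limits how well any row can align with a random vector. Part (a) is the argument of Russo and Zou [10].

**Lemma 2.** *Let $p$ be a random probability vector, arbitrarily dependent on the other variables.*

*(a) If each $y_j$ is $\sigma$-subgaussian, then $|\mathbb E\langle y,p\rangle|\le2\sigma\sqrt{\mathbb ED(p)}$.*

*(b) If all $p_j\le N/m$, then $\mathbb E\exp\big(|\langle\xi,p\rangle|/(2\ell)\big)\le e^{3/2}$.*

*Proof.* (a) The Gibbs variational inequality gives $t\langle y,p\rangle\le D(p)+\log\sum_j\nu_je^{ty_j}$. By Jensen's inequality, $t\,\mathbb E\langle y,p\rangle\le\mathbb ED(p)+t^2\sigma^2$. Now optimize over $t$.

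(b) By convexity,
$$\mathbb Ee^{\ell|\langle\xi,p\rangle|}\le\frac Nm\sum_j\mathbb Ee^{\ell|\xi_j|}\le2N^2\le e^{3\ell^2}.$$
Apply Jensen's inequality with the power $1/(2\ell^2)\le1$. ∎

Conversely, there are well-aligned rows that use every vertex equally on average.

**Lemma 3.** *For each integer $2\le M\le m$, there is a probability vector $q^\circ=q^\circ(z)$ such that*
$$q_j^\circ\le M/m,\qquad\mathbb Eq^\circ=\nu,\qquad\mathbb E\langle\xi,q^\circ\rangle\ge c\sqrt{\log M}.$$

*Proof.* We first find a set $S$ of at most $M$ vertices with $\mathbb E\max_{v\in S}\langle g,v\rangle\ge c\sqrt{\log M}$, where $g$ is standard Gaussian.

For the simplex and orthoplex, any $M$ vertices work, by (F2). For the cube, split the coordinates into $k=\lfloor\log_2M\rfloor\le d$ groups of size at least $d/(2k)$. Let $S$ consist of the $2^k$ vertices that are constant on each group. The expected maximum is then at least $k\sqrt{1/(2k)}\sqrt{2/\pi}=\sqrt{k/\pi}$.

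Since $\mathbb E\|g\|\le\sqrt d$, the same lower bound holds for $\mathbb E\max_{v\in S}\sqrt d\langle z,v\rangle$.

For each symmetry $O$ of the polytope, take the almost surely unique maximizer of $\langle z,\cdot\rangle$ on $OS$. Let $q^\circ$ be the average over $O$ of the point masses at these maximizers. By transitivity, each vertex belongs to a fraction $|S|/m$ of the sets $OS$, so $q_j^\circ\le M/m$. The law of $z$ is orthogonally invariant. Hence $\mathbb Eq^\circ$ is invariant under the symmetries and equals $\nu$, and every $OS$ has the same expected maximum as $S$. ∎

To modify plans without paying much entropy, we pass their rows through a common Markov kernel.

**Lemma 4.** *Let the probability vectors $p_1,\dots,p_k$ have mean $w$, and let $\mathsf T$ be a stochastic matrix. Then*
$$\sum_lD(p_l\mathsf T)\le\sum_lD(p_l)+kD(w\mathsf T).$$

*Proof.* We have the identity $\sum_lD(p_l)=\sum_l\mathrm{KL}(p_l\|w)+kD(w)$, and the same identity holds after applying $\mathsf T$. Now use the data-processing inequality $\mathrm{KL}(p_l\mathsf T\|w\mathsf T)\le\mathrm{KL}(p_l\|w)$ and $D(w)\ge0$. ∎

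### A.3 The descent of one point under competition

Fix $\tau\ge0$, and for $s\ge0$ define
$$\Phi(s)=\max_{0\le t\le\ell}(st-\tau t^2)\ \ge\ \min\Big\{\frac{s\ell}2,\frac{s^2}{4\tau}\Big\}.\tag{5}$$
For $\tau=0$, we have $\Phi(s)=s\ell$ and read the second entry as $+\infty$. The function $\Phi$ is convex and strictly increasing, with $\Phi(0)=0$.

Rescaling $t$ shows that $\Phi(rs)\le r^2\Phi(s)$ for $r\ge1$. Consequently,
$$\Phi(s+s')\le2\Phi(s)+2\Phi(s'),\qquad s\sqrt I\le\tfrac\tau2I+2\Phi(s)\quad(0\le I\le\ell^2).\tag{6}$$

**Lemma 5 (Key lemma).** *Let $n\ge2$, and let the pairs $(z_i,e_i)$ be independent across $i$. Assume that $z_i$ is uniform on $S^{d-1}$ and that each entry of $e_i\in\mathbb R^m$ is $\eta$-subgaussian. The vector $e_i$ may depend on $z_i$. Given numbers $G_i\ge0$, put*
$$\xi_{ij}=\sqrt d\langle z_i,v_j\rangle,\qquad a_i=G_i\xi_i+e_i .$$
*Let the plan $p$ maximize $\sum_i[\langle a_i,p_i\rangle-\tau D(p_i)]$. Define*
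$$\gamma_i=G_i\,\mathbb E\langle\xi_i,p_i\rangle,\qquad I_i=\mathbb ED(p_i),\qquad\bar\Phi=\frac1n\sum_l\Phi(G_l).$$
*Then*
$$\gamma_i-\tfrac\tau2I_i\ge c\Phi(G_i)-C\bar\Phi-C\Phi(\eta)\quad\text{for every }i,\tag{7}$$
$$\frac1n\sum_i\big(\gamma_i-\tfrac\tau2I_i\big)\ge c\bar\Phi-C\Phi(\eta).\tag{8}$$

*Proof.* Write
$$u_l(q)=\langle a_l,q-\nu\rangle-\tau D(q),\qquad V(a)=\max_{p'\text{ plan}}\sum_lu_l(p'_l),\qquad\Gamma(p')=\sum_l\langle a_l,p'_l-\nu\rangle .$$
The plan $p$ attains $V(a)$, and the uniform plan shows that $V\ge0$. Any plan $p'$ with $\sum_lu_l(p'_l)\ge0$ satisfies
$$\Gamma(p')\le2\Gamma(p')-\tau\sum_lD(p'_l)\le V(2a).\tag{9}$$
In particular, $V(a)\le\Gamma(p)\le V(2a)$.

Fix $i$. Let $\hat p$ be optimal among the plans with $\hat p_i=\nu$, breaking ties by maximum entropy, and let $\hat V\ge0$ be its value. The plan $\hat p$ depends only on $(a_l)_{l\ne i}$. We bound $V(a)-\hat V$ from both sides.

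*Step 1: removing point $i$.* For $l\neq i$, put $p'_l=(1-\frac1n)p_l+\frac1np_i$. These $n-1$ rows have mean $\nu$, so together with $p'_i=\nu$ they form a plan. They arise from the $p_l$ through a common Markov kernel. Lemma 4 therefore gives $\sum_{l\ne i}D(p'_l)\le\sum_{l\ne i}D(p_l)$, and
$$\hat V\ge V(a)-u_i(p_i)-\frac1n\sum_l\langle a_l,p_l-p_i\rangle .$$
The last average equals $\Gamma(p)/n-\langle\bar a,p_i-\nu\rangle$. By (9),
$$u_i(p_i)-\langle\bar a,p_i-\nu\rangle\ge V(a)-\hat V-V(2a)/n.\tag{10}$$

*Step 2: a good row for point $i$.* Fix $t\in[0,\ell]$, and choose
$$(M,\theta)=\begin{cases}(\lfloor e^{t^2}\rfloor,\ 1/2)&\text{if }t^2\ge\log2,\\ (2,\ t/2)&\text{otherwise.}\end{cases}$$
In both cases $2\le M\le N$, $\theta\le\frac12$, $\theta^2\le t^2/2$ and $\theta\sqrt{\log M}\ge ct$.

Let $q^\circ=q^\circ(z_i)$ be given by Lemma 3, and put $q=(1-\theta)\nu+\theta q^\circ$. Since $\chi^2(q^\circ)\le M-1$, we have
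$$D(q)\le\min\{\theta\log M,\ \theta^2(M-1)\}\le t^2/2.$$
Also $\mathbb E\langle\xi_i,q\rangle\ge c_0t$ for a universal $c_0>0$. Applying Lemma 2(a) to $e_i$, we obtain
$$\mathbb Eu_i(q)-\tau\theta^2\ge(c_0G_i-2\eta)t-\tau t^2.\tag{11}$$

*Step 3: making room for this row.* Put $r_j=\theta mq_j^\circ/(n-1)$. Then $0\le r_j\le n/(2(n-1))\le1$. Let $\mathsf T$ be the kernel that keeps vertex $j$ with probability $1-r_j$ and otherwise resamples it from $\nu$. Then
$$\nu\mathsf T=\nu-\frac{\theta}{n-1}(q^\circ-\nu).$$
Hence $q+(n-1)\nu\mathsf T=n\nu$, so the row $q$ and the rows $\hat p_l\mathsf T$, $l\ne i$, form a plan. By Lemma 4, the sum of $D$ over the rows $l\ne i$ increases by at most
$$(n-1)\chi^2(\nu\mathsf T)=\frac{\theta^2\chi^2(q^\circ)}{n-1}\le\theta^2 .$$

The kernel $\mathsf T$ is independent of $(a_l)_{l\ne i}$, and $\mathbb Er_j=\theta/(n-1)$ for every $j$. Therefore
$$\mathbb E\big[\hat p_l\mathsf T\,\big|\,(a_{l'})_{l'\ne i}\big]=\hat p_l-\frac\theta{n-1}(\hat p_l-\nu).$$
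Evaluating the new plan gives
$$\mathbb EV(a)\ge\mathbb Eu_i(q)+\mathbb E\hat V-\tau\theta^2-\frac\theta{n-1}\mathbb E\Gamma(\hat p).$$

Here $\theta/(n-1)\le1/n$, and $\Gamma(\hat p)\le V(2a)$ by (9). Combine this with (10) and (11), and maximize over $t$:
$$\mathbb E\big[u_i(p_i)-\langle\bar a,p_i-\nu\rangle\big]\ge\Phi\big((c_0G_i-2\eta)_+\big)-\frac2n\mathbb EV(2a).\tag{12}$$
By (6) and rescaling, the first term on the right is at least $c\Phi(G_i)-C\Phi(\eta)$.

*Step 4: proof of (7).* The entries of $a_l$ are $(G_l+\eta)$-subgaussian. Lemma 2(a), applied to an optimal plan for $2a$, gives with (2)
$$\frac1n\mathbb EV(2a)\le\frac1n\sum_l\Phi\big(4(G_l+\eta)\big)\le C\bar\Phi+C\Phi(\eta).$$
The entries of $e_i-\bar a$ are $(\bar G+2\eta)$-subgaussian. By Lemma 2(a), (6) and $\Phi(\bar G)\le\bar\Phi$, the left side of (12) is at most
$$\gamma_i-\tau I_i+2(\bar G+2\eta)\sqrt{I_i}\le\gamma_i-\tfrac\tau2I_i+C\bar\Phi+C\Phi(\eta).$$
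This proves (7).

*Step 5: proof of (8).* Sum (12) over $i$. The terms with $\bar a$ cancel, because $\sum_i(p_i-\nu)=0$. Since $V(a)\le V(2a)$, we get
$$3\,\mathbb EV(2a)\ge\sum_i\Phi\big((c_0G_i-2\eta)_+\big).$$
The family $a/2$ satisfies the hypotheses with parameters $G_i/2$ and $\eta/2$. Applying the last inequality to it gives $\frac1n\mathbb EV(a)\ge c\bar\Phi-C\Phi(\eta)$. On the other hand, Lemma 2(a) and (6) give
$$\mathbb EV(a)\le\sum_i\big(\gamma_i+2\eta\sqrt{I_i}-\tau I_i\big)\le\sum_i\big(\gamma_i-\tfrac\tau2I_i\big)+Cn\Phi(\eta).$$
This proves (8). ∎

### A.4 Proof of Theorem 1

Steps have length at most $\alpha$, so all quantities below are integrable at each finite time. Let $\mathbb E_k$ denote expectation given the history before the rotations of iteration $k$ are drawn.

**Reduction to the key lemma.** Write $\nabla f(x_i)=G_ig_i$, where $G_i=\|\nabla f(x_i)\|$ and $g_i$ is a unit vector. Put
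$$z_i=-R_i^\top g_i,\qquad a_{ij}=-\frac{\sqrt d}\beta(\mathbf C_{ij}-\mathbb E_k\mathbf C_{ij}),\qquad\tau=\frac{\lambda\sqrt d}\beta .$$
Each $R_iv_j$ is uniform on the sphere, so $\mathbb E_k\mathbf C_{ij}$ does not depend on $j$. Hence (1) is the maximization problem of Lemma 5.

The residual $e_{ij}=a_{ij}-G_i\xi_{ij}$ is the centered value, at $u=R_iv_j$, of
$$u\mapsto-\frac{\sqrt d}\beta\big(f(x_i+\beta u)-\beta\langle\nabla f(x_i),u\rangle\big).$$
This map is $\sqrt dL\beta$-Lipschitz on the unit ball. By (F1), Lemma 5 applies conditionally with $\eta=L\beta$.

**One-step decrease.** Smoothness and Lemma 1 give
$$f(x_i^+)-f(x_i)\le Y_i:=-\frac\alpha{\sqrt d}\Big(G_i\langle\xi_i,p_i\rangle-\frac{2L\alpha\kappa}{\sqrt d}D(p_i)\Big).$$
By (2) and (6),
$$\frac{2L\alpha\kappa}{\sqrt d}I_i\le2L\alpha\kappa\mu\sqrt{I_i}\le\frac\tau2I_i+C\Phi(\zeta).$$
Since $\eta\le\zeta$, inequalities (7) and (8) yield
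$$\mathbb E_kY_i\le-\frac\alpha{\sqrt d}\big(c\Phi(G_i)-C\bar\Phi-C\Phi(\zeta)\big),\qquad\mathbb E_k\bar Y\le-\frac\alpha{\sqrt d}\big(c\bar\Phi-C\Phi(\zeta)\big).$$

Fix $i$ and a sufficiently large universal constant $\omega\ge1$. Define
$$Z_k=f(x_i^k)-f_*+\frac\omega n\sum_l\big(f(x_l^k)-f_*\big),\qquad U_k=Y_i+\omega\bar Y,\qquad H_k=G_i+\bar G .$$
Then $Z_k\ge0$ and $Z_0\le\omega\Delta_i$. The decrease of the batch average pays for the term $C\bar\Phi$. Since $\Phi(H_k)\le2\Phi(G_i)+2\bar\Phi$, we obtain
$$Z_{k+1}-Z_k\le U_k,\qquad\mathbb E_kU_k\le-\frac\alpha{\sqrt d}\big(c\Phi(H_k)-C\Phi(\zeta)\big).\tag{13}$$

**Part (a).** Sum (13) over $k<K$ and use Jensen's inequality:
$$\Phi(\mathcal A_i(K))\le\frac{C\sqrt d\,\Delta_i}{\alpha K}+C\Phi(\zeta).$$
If the second term is the larger one, convexity gives $\Phi(\mathcal A_i(K))\le\Phi(2C\zeta)$, so $\mathcal A_i(K)\le2C\zeta$. Otherwise, (5) bounds $\mathcal A_i(K)$ by one of the first two terms in (a).

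**Part (b).** Let $\zeta\le c'\epsilon$ for a small universal $c'\le1$. For $k<T_i$ we have $H_k>\epsilon$, so $\Phi(\zeta)\le c'\Phi(H_k)$ by convexity. Then (13) becomes
$$\mathbb E_kU_k\le-c\alpha\Phi(H_k)/\sqrt d\qquad(k<T_i).\tag{14}$$
Sum up to $\min\{T_i,K\}$ and let $K\to\infty$. This gives $\mathbb ET_i\le C\sqrt d\,\Delta_i/(\alpha\Phi(\epsilon))$, and (5) finishes the proof.

**Part (c).** The condition on $\lambda$ says that $\tau\ell\le\epsilon/2$. For $k<T_i$, it follows that $\Phi(H_k)\ge\ell H_k-\tau\ell^2\ge\ell H_k/2$. So (14) gives $\mathbb E_kU_k\le-2c_1\alpha\mu H_k$ for a universal $c_1>0$.

Put $W_l=|\langle\xi_l,p_l\rangle|/(2\ell)$. Then $|Y_l|\le2\alpha\mu(G_lW_l+\zeta)$. As $\zeta\le H_k$, the ratio $|U_k|/(2\omega\alpha\mu H_k)$ is at most $2$ plus a convex combination of the $W_l$. Lemma 2(b) gives
$$\mathbb E_k\exp\frac{|U_k|}{2\omega\alpha\mu H_k}\le e^{7/2}.$$
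Using $e^x\le1+x+x^2e^{|x|}$, we find a universal $c_2>0$ such that
$$\mathbb E_ke^{hU_k}\le1-2c_1h\alpha\mu H_k+C(h\alpha\mu H_k)^2\le e^{-c_1h\alpha\mu\epsilon}\tag{15}$$
whenever $k<T_i$ and $0\le h\alpha\mu H_k\le c_2$.

Choose
$$B=Z_0+L\Big(\frac{4\alpha\mu}{c_2}\log\frac n\delta\Big)^2,\qquad h=\frac{c_2}{4\alpha\mu\sqrt{LB}},\qquad K=\Big\lceil\frac{2B}{c_1\alpha\mu\epsilon}\Big\rceil .$$
Smoothness implies $\|\nabla f\|^2\le2L(f-f_*)$. Hence $H_k\le4\sqrt{LB}$ whenever $Z_k\le2B$.

Stop at the first $k$ for which $k=T_i$, $Z_k>2B$ or $k=K$. By (15), the stopped process $\exp(hZ_k+c_1h\alpha\mu\epsilon k)$ is a supermartingale. It starts at a value at most $e^{hB}$. On the event $\{T_i>K\}$, it ends at a value at least $e^{2hB}$. Therefore
$$\mathbb P(T_i>K)\le e^{-hB}\le\delta/n .$$
Since $L\alpha\mu\le\zeta\le\epsilon$, we have $K\le C(\Delta_i/(\alpha\mu\epsilon)+\log^2(n/\delta))$. A union bound over $i$ completes the proof. ∎

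### A.5 Proof of Theorem 2

We use three objectives. The first shows that small steps are slow, the second bounds $\alpha$, and the third bounds $\beta$. Throughout, $\tau=0$ and $\Phi(s)=\ell s$.

**A long slope: $K_0\ge\Delta/(48\alpha\mu\epsilon)$.** Fix a unit vector $w$. Let $f(x)=\varphi(\langle w,x\rangle)$, where $\varphi(0)=0$ and $\varphi'(t)$ is $Lt$ clipped to $[-4\epsilon,4\epsilon]$. Start all points at $\frac\Delta{4\epsilon}w$, where the gap is at most $\Delta$.

Since $\epsilon^2\le L\Delta/32$, the gradient has norm $4\epsilon$ wherever $\langle w,x\rangle\ge\Delta/(8\epsilon)$. Lemma 2(b), with $z=R_i^\top w$, gives $\mathbb E|\langle w,x_i^+-x_i\rangle|\le3\alpha\mu$.

For $k\le\Delta/(48\alpha\mu\epsilon)$, Markov's inequality shows that $\langle w,x_i^k\rangle\ge\Delta/(8\epsilon)$ with probability at least $\frac12$. Thus $\mathcal A_i(K)\ge2\epsilon$ for $K=\lfloor\Delta/(48\alpha\mu\epsilon)\rfloor+1$, which proves the bound on $K_0$.

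**A quadratic: $L\alpha\kappa\mu\le64\epsilon$ for the simplex and orthoplex.** Let $f(x)=\frac L2\|x\|^2$, with small nonzero initial points. Here $e_i=0$, and the plan maximizes $\sum_iG_i\langle z_i,b_i\rangle$.

Suppose that all $G_i>0$. Two extreme plans with different tuples $(b_1,\dots,b_n)$ then tie with probability zero. So almost surely all optimal plans give the same tuple, and we may compute it from an extreme optimal plan. There are finitely many such tuples, so the updated points are almost surely nonzero. By induction, this applies at every iteration.

We claim that almost surely
$$\frac1n\sum_i\|b_i\|^2\ge\frac N{16d}=\frac{\kappa\mu^2}{16}.\tag{16}$$
An extreme plan has at most $n+m-1$ nonzero entries [4, Prop. 3.4].

For the simplex, $\langle v_j,v_{j'}\rangle=-1/d$ when $j\ne j'$. Hence $\|b_i\|^2=(m\|p_i\|^2-1)/d$, an identity also noted in [2]. Cauchy–Schwarz gives $\sum_i\|p_i\|^2\ge n^2/(n+m-1)$. The average in (16) is therefore at least $(n-1)/(n+d)\ge N/(8d)$.

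For the orthoplex, call a row *cancelling* if it gives positive mass to two opposite vertices. We show that almost surely at most one row is cancelling. By linear programming duality, there are numbers $y_l,\pi_j$ with $y_l+\pi_j\ge a_{lj}$, with equality on the support of the plan. Suppose that row $i$ uses the opposite vertices $j,j'$. Since $a_{lj}+a_{lj'}=0$ for every $l$,
$$2y_i+\pi_j+\pi_{j'}=0\le2y_l+\pi_j+\pi_{j'} .$$
So $y_i=\min_ly_l$. A second cancelling row $l$ would have $y_l=y_i$. Its constraints at $j$ and $j'$ would then be tight, forcing $a_{lj}=a_{ij}$. This event has probability zero.

Thus at least $n-1$ rows satisfy $\|b_i\|=\|p_i\|$. By Cauchy–Schwarz, the average in (16) is at least
$$\frac{(n-1)^2}{n(n+m)}\ge\frac N{8m}=\frac N{16d}.$$
This proves (16).

Let $X_k$ be the matrix of points and $S_k=X_{k+1}-X_k$. By (8), $\mathbb E_k\langle X_k,S_k\rangle\le-c\alpha\mu\|X_k\|$. Also $\|S_k\|\le\alpha\sqrt n$. Taylor's formula for $\|\cdot\|^3$ gives
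$$\mathbb E_k\|X_{k+1}\|^3\le\|X_k\|^3-3c\alpha\mu\|X_k\|^2+3n\alpha^2\big(\|X_k\|+\alpha\sqrt n\big).$$
The negative quadratic term absorbs the linear one, up to an additive constant independent of $k$. Hence $\sum_{k<K}\mathbb E\|X_k\|^2=O(K)$, and $\mathbb E\|X_K\|^2$ is bounded along a subsequence.

On the other hand, Lemma 2(a) and (16) give
$$\mathbb E_k\|X_{k+1}\|^2\ge\|X_k\|^2-4\alpha\mu\sum_i\|x_i^k\|+\frac{n\alpha^2\kappa\mu^2}{16}.$$
Sum over $k<K$, divide by $nK$, and pass to that subsequence. We obtain
$$\epsilon\ge\limsup_K\frac1n\sum_i\mathcal A_i(K)\ge\frac{L\alpha\kappa\mu}{64}.$$

**A hidden bump: $L\beta\le C\epsilon$ for all three polytopes.** Fix a unit vector $w$ and put $\psi(y)=\langle w,y\rangle(1-\|y\|^2)_+^2$. This function is $C^1$ and vanishes outside the unit ball. Inside the ball, its Hessian has operator norm at most $12\|y\|-4\|y\|^3\le8$.

Let $r=\rho\beta$, where $\rho\in(0,\frac12]$ is a universal constant chosen below. Define
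$$f(x)=\frac L4\|x\|^2+\frac{Lr^2}{32}\psi(x/r),$$
and start all points at its minimizer. Then
$$\frac L4\|x-y\|\le\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|,\qquad\|\nabla f(0)\|=\frac{Lr}{32}.\tag{17}$$

The probes rarely meet the bump. For fixed $x$, the unit vectors $u$ with $\|x+\beta u\|<r$ form a set of diameter at most $1$. This set lies in a cap $\{\langle u,u_0\rangle\ge\frac12\}$ for some unit vector $u_0$. Since $|\psi|\le1$,
$$\frac{\sqrt d}\beta\cdot\frac{Lr^2}{32}\Big|\psi\Big(\frac{x+\beta u}r\Big)\Big|\le L\rho^2\beta\,\big|\sqrt d\langle u,u_0\rangle\big| .$$
We may therefore treat the entire bump as a residual. By (F3), Lemma 5 applies with
$$G_i=\tfrac L2\|x_i\|,\qquad z_i=-R_i^\top x_i/\|x_i\|,\qquad\eta=CL\rho^2\beta,$$
where any unit vector replaces $x_i/\|x_i\|$ if $x_i=0$. Inequality (8) now gives
$$\mathbb E_k\|X_{k+1}\|^2\le\|X_k\|^2-c\alpha\mu\sum_i\|x_i^k\|+Cn\alpha\mu\rho^2\beta+\alpha^2\sum_i\mathbb E_k\|b_i\|^2 .$$

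For a nonnegative quantity $Q_i^k$, write $[Q]=\limsup_K\frac1{nK}\sum_{k<K}\sum_i\mathbb EQ_i^k$. Summing the last inequality gives
$$[\,\|x\|\,]\le C\rho^2\beta+C\frac\alpha\mu[\,\|b\|^2\,].$$
By (17), $Lr/32\le\|\nabla f(x)\|+L\|x\|$ for every $x$. Since $[\,\|\nabla f\|\,]\le\epsilon$ by hypothesis,
$$\frac{L\rho\beta}{32}\le\epsilon+CL\rho^2\beta+C\frac{L\alpha}\mu[\,\|b\|^2\,].\tag{18}$$

The last term is at most $C\epsilon$ for each polytope:

- For the simplex and orthoplex, Lemma 1 bounds it by $CL\alpha\kappa\mu$. The quadratic objective showed that this is at most $C\epsilon$.
- For the cube, Lemma 1 gives $\|b_i\|^2\le2\mu\|b_i\|$. By (17), $L\alpha\|b_i\|\le4(\|\nabla f(x_i)\|+\|\nabla f(x_i^+)\|)$. Hence $\frac{L\alpha}\mu[\,\|b\|^2\,]\le16\epsilon$.

The constants in (18) do not depend on $\rho$. Choosing $\rho$ small enough yields $L\beta\le C\epsilon$.

**Conclusion.** For the simplex and orthoplex, the last two objectives give $\zeta\le C\epsilon$. For the cube, $\kappa\mu\le1$ and $\alpha\le\beta$, so $\zeta\le2L\beta\le C\epsilon$. In every case, $L\alpha(1+\kappa\mu)\le\zeta\le C\epsilon$. The first objective then gives
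$$K_0\ge\frac\Delta{48\alpha\mu\epsilon}\ge c\Big(\kappa+\frac1\mu\Big)\frac{L\Delta}{\epsilon^2}.\qquad∎$$

## B Related Works

**Optimal transport in gradient-free optimization.** The update rule, the per-point rotations and the separate probe radius all come from Le et al. [1]. The closest later work is PolyStep [2], which uses independent Haar rotations and relaxes the column constraint. For an idealized version of its uncoupled softmax rule, it proves an $O(K^{-1/2})$ stationarity bound with a bias floor for a smoothed loss. That analysis covers discontinuous losses, which ours does not. It also observes that column coupling can move a block without decreasing the loss. Pacelli et al. [11] place the objective in the OT marginals and use a geometric transport cost. Their convergence result concerns the transport objective for fixed proposals.

**Direct search and evolution strategies.** Deterministic direct search has an evaluation bound of $O(d^2/\epsilon^2)$ [12], and randomization reduces it to $O(d/\epsilon^2)$ [8, 9]. Hare et al. [13] compute the expected decrease when a single point takes the best vertex of a randomly rotated orthoplex. That quantity is the uncoupled counterpart of our $\mu$. The benefit of averaging several good directions is known in evolution strategies as genetic repair [14], and Ye [15] gives non-asymptotic bounds for a rank-based rule of this kind. None of these methods has points competing for directions.

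**Proof techniques.** Lemmas 1, 2 and 4 rest on standard entropy inequalities. Comparing an optimal allocation with and without one participant is familiar from Vickrey–Clarke–Groves mechanisms. Lemma 5 carries out this comparison with Markov kernels, which makes the bound uniform in the batch size, the regularization and the individual gradient norms.
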